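\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\B}{\mathcal B}
\newcommand{\Ag}{\mathcal A}
\newcommand{\sem}{\varepsilon}
\newcommand{\dia}{\lozenge}
\newcommand{\cdia}{\blacklozenge}
\newcommand{\EU}[2]{\mathsf E(#1\,\mathsf U\,#2)}
\newcommand{\Lddl}{\mathcal L_{\mathrm{DDL}}}
\newcommand{\Lstar}{\mathcal L_{\ast}}
\newcommand{\Lctl}{\mathcal L_{\mathrm{CTL}}}
\newcommand{\tp}{\mathrm{tp}}

\title{Shrinking consensus: Finite representations of deliberation on rayless, finitary and fan-free bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the deliberative dynamic logic of Pedersen and Dyrkolbotn, agents build a joint argumentation framework from their possibly infinite views. The known shrinking theorem gives a finite representation when only finitely many arguments lie near those named in a formula, and it does not cover iterated modalities. We extend it in both respects, for normal semantics that are invariant under renaming and give every finite framework an extension. First, a finite restriction of the views suffices, up to bounded bisimulation with renaming, whenever the nearby conflicts contain no infinite path. With two or more agents, this condition on the graph of conflicts is exact. Second, for locally finite views, and for finitary views under a directional semantics, all of computation tree logic reduces to a finite restriction once its temporal operators are given finite horizons. Third, for semantics definable in monadic second-order logic, the iterated diamond has such a reduction, to finitely many copies of arguments, whenever the conflicts contain no subdivided infinite fan. These temporal reductions are not computable in general.
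\end{abstract}

\section{Introduction}\label{sec:intro}

We study deliberation among agents who disagree about which arguments attack which, and we ask when an infinite supply of arguments can be replaced by a finite one. The setting is the deliberative dynamic logic (\textsc{ddl}) of Pedersen and Dyrkolbotn \cite{PD}, see also \cite{DP}. Each agent holds an argumentation framework in the sense of Dung \cite{Dung}. From these views, collectively called a \emph{basis}, a joint framework is assembled one argument at a time, and modal operators range over the possible next steps.

The main theorem of \cite{PD} says that a formula of modal depth $n$ sees only the arguments within distance $n$ of those it mentions. This yields a finite representation when that vicinity is finite. It yields none for a claim that faces infinitely many objections, and it does not apply to statements such as ``the claim can always be reinstated'', which look arbitrarily far ahead. Finite representations for iterated modalities and for computation tree logic (\textsc{ctl}) are left as a problem in \cite{PD}, and we know of no later solution.

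We prove three extensions, under mild regularity conditions on the semantics. For \textsc{ddl}, the vicinity need not be finite: it is enough that it contains no infinite path. With at least two agents, no weaker condition on the graph of conflicts guarantees bisimilar finite restrictions. For \textsc{ctl}, we obtain finite representations on locally finite bases, and on all finitary bases if the semantics is directional. A representation now consists of a finite basis together with horizons for the temporal operators, and it serves all formulas of a given depth and vocabulary at once. For the iterated diamond and a semantics definable in monadic second-order logic, we allow infinite branching as well, excluding only subdivisions of the infinite fan. These are existence results, and we show that the temporal ones cannot be made effective in general.

Earlier work on infinite frameworks includes model checking for a different logic of dialogues \cite{BGM} and the complexity of acceptance in a fixed finitary framework \cite{AS}. Stability under the addition of arguments has been studied for finite frameworks \cite{MR}. Our first extension rests on the familiar idea of discarding surplus components of the same logical type. It has been used for finite graphs of bounded tree-depth or shrub-depth \cite{EGT,GH}, and by Sankaran \cite{San} for infinite graphs of bounded shrub-depth. We run it along a well-founded recursion, as in Schmidt's analysis of graphs without infinite paths \cite{Sch}. The temporal extensions need other ideas, since their formulas may have no finite models at all. We prove that sufficiently remote arguments do not affect any \textsc{ctl} formula. For fan-free bases we combine this with the composition method \cite{FV,She}, choosing representatives so that finite witnesses survive infinitely many replacements.

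Section~\ref{sec:back} fixes the conditions on semantics and graphs. Section~\ref{sec:ddl} presents the logic and explains by an example why horizons are needed. Section~\ref{sec:rayless} treats \textsc{ddl}, Section~\ref{sec:iter} treats the iterated modalities, and Section~\ref{sec:conc} lists what remains open.

\section{Background on abstract argumentation and infinite graphs}\label{sec:back}

An argumentation framework (AF) is a digraph $F=(S,E)$ of arguments and attacks. We write $F|_X=(S\cap X,E\cap X^2)$. A semantics $\sem$ assigns to $F$ a set $\sem(F)\subseteq 2^S$ of extensions. We only apply it to finite AFs.

\begin{definition}
A semantics $\sem$ is \emph{regular} if
\begin{enumerate}
\item it is \emph{normal} \cite{PD}: the extensions of $F$ are exactly the unions obtained by choosing one extension of each connected component;
\item it commutes with isomorphisms of AFs; and
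\item every finite AF has an extension.
\end{enumerate}
It is \emph{directional} if $\sem(F|_X)=\{A\cap X\mid A\in\sem(F)\}$ whenever $X\subseteq S$ receives no attack from $S\setminus X$. It is \emph{definable} if one formula of monadic second-order logic expresses $A\in\sem(F)$ on all finite AFs.
\end{definition}

Throughout the paper, $\sem$ is regular. The second condition lets one argument stand in for another. The third is already needed for the locality lemma of \cite{PD}: under the stable semantics, an unrelated self-attacking argument can remove all extensions. The complete, grounded, preferred and ideal semantics are regular, directional and definable. The semi-stable and stage semantics are regular and definable. See \cite{BG} for directionality and \cite{DSW} for definability.

In an undirected graph, a \emph{ray} is a one-way infinite path without repeated vertices. A set of vertices is \emph{rayless} if the subgraph it induces contains no ray. A \emph{ball} consists of all vertices within some fixed finite distance of a vertex. The \emph{infinite fan} is a ray together with one further vertex adjacent to all its vertices. A graph is \emph{fan-free} if it contains no subdivision of the infinite fan. Equivalently, no vertex $v$ is joined to a ray by infinitely many paths that are disjoint apart from $v$. Such a vertex is usually said to dominate the ray, see \cite{Die,BK}. Locally finite graphs, rayless graphs and forests are all fan-free.

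\begin{lemma}\label{lem:balls}
In a fan-free graph, every ball is rayless.
\end{lemma}

\begin{proof}
Suppose a ball contains a ray $R$. A breadth-first spanning tree of the ball has finite height, so there is a deepest vertex $v$ whose subtree meets $R$ infinitely often. The subtrees of infinitely many children of $v$ then meet a tail of $R$ that avoids $v$. They provide the paths of a subdivided fan. \qed
\end{proof}

\section{Deliberative dynamic logic with iteration}\label{sec:ddl}

Fix a finite non-empty set $\Ag$ of agents and a countably infinite set $\Pi$ of arguments.

\begin{definition}
A \emph{basis} $\B$ consists of a set $B\subseteq\Pi$ and a view $V_a\subseteq B^2$ for each $a\in\Ag$. Its \emph{attacks} are the members of $U=\bigcup_aV_a$, and those in $I=\bigcap_aV_a$ are \emph{unanimous}. The \emph{conflict graph} has vertex set $B$ and joins distinct arguments when one attacks the other. The basis is \emph{locally finite} or \emph{fan-free} if this graph is, and \emph{finitary} if each argument has finitely many attackers. For $D\subseteq B$, the \emph{restriction} $\B|_D$ has arguments $D$ and views $V_a\cap D^2$.
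\end{definition}

In \cite{PD} one always has $B=\Pi$. We let a restriction discard arguments, so that a finite restriction has a finite Kripke model.

\begin{definition}[Deliberative Kripke model]
A \emph{state} of $\B$ is a finite AF $q=(S_q,E_q)$ with $S_q\subseteq B$ and
\[ I\cap S_q^2\subseteq E_q\subseteq U\cap S_q^2 . \]
We put $|q|=|S_q|$. For states $q,u$ and $x\in B$, we write $q\to_x u$ if $S_u=S_q\cup\{x\}$ and $E_u\supseteq E_q$. We write $q\to u$ if this holds for some $x$.
\end{definition}

This is the part of the model of \cite{PD} that is reachable from the empty state. A step may repeat an argument and may add attacks between old arguments. A restriction of a state is a state, and $u$ is reachable from $q$ exactly when $S_q\subseteq S_u$ and $E_q\subseteq E_u$.

The language $\Lctl$ is given by
\[
\alpha::=p\mid\neg\alpha\mid\alpha\to\alpha,\qquad
\phi::=\cdia\alpha\mid\neg\phi\mid\phi\wedge\phi\mid\langle p\rangle\phi\mid\dia\phi\mid\EU\phi\phi ,
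\]
where $p\in\Pi$. An extension $A$ of $q$ gives $p$ the value $1$ if $p\in A$, the value $0$ if $A$ attacks $p$ in $q$, and the value $\frac12$ otherwise. Values extend to all $\alpha$ by the {\L}ukasiewicz operations $1-x$ and $\min\{1,1-x+y\}$.

\begin{definition}[Satisfaction]
Boolean connectives are read classically, and
\begin{itemize}
\item $q\models\cdia\alpha$ if some $A\in\sem(q)$ gives $\alpha$ the value $1$;
\item $q\models\langle p\rangle\phi$ if $u\models\phi$ for some $u$ with $q\to_pu$;
\item $q\models\dia\phi$ if $u\models\phi$ for some $u$ with $q\to u$;
\item $q\models\EU\chi\psi$ if there is a path $q=u_0\to\dots\to u_k$, $k\ge0$, with $u_k\models\psi$ and $u_j\models\chi$ for all $j<k$. We call it a \emph{witness} of length $k$.
\end{itemize}
We write $\B\models\phi$ if $\phi$ holds at the empty state of $\B$.
\end{definition}

Put $\dia^*\phi=\EU\top\phi$, and let $[p]$, $\square$ and $\square^*$ be the dual modalities. The language $\Lstar$ uses until only in the form $\dia^*$, and the language $\Lddl$ of \cite{PD} does not use it at all. Every non-empty state is its own successor, so the universal until $\mathsf A(\chi\,\mathsf U\,\psi)$ is equivalent to $\psi\vee(\chi\wedge\square\psi)$. Hence $\Lctl$ contains all of \textsc{ctl}.

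From now on, $\Phi$ is a finite non-empty subset of $B$. A formula is \emph{over $\Phi$} if all arguments occurring in it, including those in modalities, belong to $\Phi$. Its \emph{depth} is the maximal nesting of $\langle p\rangle$, $\dia$ and until. By induction on $n$, there are only finitely many formulas over $\Phi$ of depth at most $n$, up to equivalence in all models.

\begin{example}\label{ex:chain}
Let all agents hold the chain $p=a_0\leftarrow a_1\leftarrow a_2\leftarrow\cdots$, and use the grounded semantics. Every state extends to initial segments of both parities, so this basis satisfies
\[ \square^*(\dia^*\cdia p\wedge\dia^*\neg\cdia p). \]
No finite basis does, because its largest state has no successor but itself.
\end{example}

So a finite basis alone cannot represent temporal truths. In the example, however, a state with $m$ arguments can reach either verdict on $p$ within $2m+1$ steps. This suggests letting each operator look a bounded distance ahead, with a bound that depends on how long deliberation may already have lasted.

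\begin{definition}[Bounded reading]
A \emph{horizon} is a function $\kappa:\mathbb N\to\mathbb N$, and horizons are compared pointwise. For $\phi\in\Lctl$ and $m\in\mathbb N$ we define $\phi^{\kappa,m}\in\Lddl$. The translation fixes $\cdia\alpha$, commutes with the Boolean connectives, and satisfies
\[
(\langle p\rangle\psi)^{\kappa,m}=\langle p\rangle\psi^{\kappa,m+1},\qquad
(\dia\psi)^{\kappa,m}=\dia\psi^{\kappa,m+1},\qquad
\EU\chi\psi^{\kappa,m}=\theta_{\kappa(m)} .
\]
Here, with $m'=m+\kappa(m)$,
\[ \theta_0=\psi^{\kappa,m'},\qquad \theta_{j+1}=\psi^{\kappa,m'}\vee(\chi^{\kappa,m'}\wedge\dia\theta_j). \]
The \emph{bounded reading} of $\phi$ is $\phi^\kappa=\phi^{\kappa,0}$.
\end{definition}

We have $\phi^\kappa=\phi$ for $\phi\in\Lddl$. By induction, the depth of $\phi^{\kappa,m}$ is bounded in terms of $\kappa$, $m$ and the depth of $\phi$.

\section{Model checking on rayless models}\label{sec:rayless}

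Let $C(q,\Phi)$ be the union of the connected components of $q$ that meet $\Phi$. Let $C^-(q,\Phi)$ be the restriction of $q$ to the arguments that have a directed path in $q$, possibly of length $0$, into $\Phi$. We write $F\cong_\Phi F'$ if $F$ and $F'$ contain the same members of $\Phi$ and some isomorphism between them fixes these members. The next lemma is a variant of \cite[Lemma 1]{PD}.

\begin{lemma}\label{lem:comp}
If $C(q,\Phi)\cong_\Phi C(q',\Phi)$, then $q$ and $q'$ agree on all formulas $\cdia\alpha$ over $\Phi$. If $\sem$ is directional, the same holds with $C^-$ in place of $C$.
\end{lemma}

\begin{proof}
By normality and the existence of extensions, the extensions of $C(q,\Phi)$ are exactly the traces on it of the extensions of $q$. For $C^-$ this is directionality. The trace determines the value of each $p\in\Phi\cap S_q$, since the subframework contains $p$ and its attackers in $q$. The other members of $\Phi$ have value $\frac12$. Invariance under isomorphism finishes the proof. \qed
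\end{proof}

The bisimulations of \cite{PD} require related states to have equal components. No finite basis can meet this demand at depth $2$ for an argument with infinitely many attackers, so we allow the arguments outside $\Phi$ to be renamed.

\begin{definition}\label{def:bisim}
Bases $\B$ and $\B'$, both containing $\Phi$, are \emph{$n$-bisimilar modulo $\Phi$} if there are relations $Z_n\subseteq\dots\subseteq Z_0$ between their states such that
\begin{enumerate}
\item $Z_n$ relates the empty states;
\item if $qZ_0q'$, then $C(q,\Phi)\cong_\Phi C(q',\Phi)$;
\item if $qZ_{i+1}q'$ and $q\to_xu$, there is a step $q'\to_{x'}u'$ with $uZ_iu'$, where $x'=x$ if $x\in\Phi$;
\item the same holds with the two bases exchanged.
\end{enumerate}
They are \emph{backward $n$-bisimilar modulo $\Phi$} if this holds with $C^-$ in place of $C$.
\end{definition}

\begin{definition}
The \emph{vicinity} $N_n(\Phi)$ consists of the arguments within distance $n$ of $\Phi$ in the conflict graph. The \emph{backward vicinity} $N^-_n(\Phi)$ consists of the arguments from which a directed path of at most $n$ attacks leads into $\Phi$.
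\end{definition}

In a finitary basis, $N_n^-(\Phi)$ is finite. The set $N_n(\Phi)$ used in \cite{PD} need not be, since one argument may attack infinitely many others.

We use Ehrenfeucht--Fra\"{\i}ss\'e games on the structures $(X,I\cap X^2,U\cap X^2)$ with $X\subseteq B$. For a finite $K\subseteq X\cap Y$, write $X\equiv_n^KY$ if Duplicator wins the $n$-round game on $X$ and $Y$ from the position $\mathrm{id}_K$. This equivalence relation has at most $t(n,|K|)$ classes, for a computable monotone function $t$ \cite{Lib}. The case of bounded path length in the following lemma is essentially known \cite{GH,San}.

\begin{lemma}\label{lem:prune}
If $N\supseteq\Phi$ is rayless, there is a finite $D_0$ with $\Phi\subseteq D_0\subseteq N$ and $N\equiv^\Phi_nD_0$. If no path in $N$ has more than $\ell$ vertices, then $|D_0|$ can be bounded by a computable function of $n$, $|\Phi|$ and $\ell$.
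\end{lemma}

\begin{proof}
We build a tree of pairs $(K,X)$ with root $(\Phi,N\setminus\Phi)$. For each component $C$ of the conflict graph on $X$, choose $v_C\in C$ and give $(K,X)$ the child $(K\cup\{v_C\},C\setminus\{v_C\})$. Except at the root, choose $v_C$ adjacent to the vertex chosen just before. This is possible because the previous component was connected. The vertices chosen along a branch form a path. So the tree has no infinite branch, and under the additional hypothesis its height is at most $\ell$.

We show by well-founded induction that for each pair $(K,X)$ there is a finite $X'\subseteq X$ with $K\cup X\equiv_n^KK\cup X'$. By the induction hypothesis, each component $C$ of $X$ has a finite subset $C'\ni v_C$ with $K\cup C\equiv^K_nK\cup C'$. Sort the components by the $\equiv_n^K$-class of $K\cup C$. Retain $n$ components from each class, or all of them if there are fewer. Let $X'$ be the union of the sets $C'$ for the retained components.

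Duplicator copies moves in $K$. When Spoiler enters an unused part on either side, she pairs it with an unused part of the same class on the other side. One exists, since the class has equally many parts on both sides or at least $n$ on both. Within each pair of parts she follows a winning strategy. There are no attacks between different parts, so the resulting map is a partial isomorphism.

At the root, put $D_0=\Phi\cup X'$. If the height is at most $\ell$, each node retains at most $n\cdot t(n,|\Phi|+\ell)$ children, which gives the bound. \qed
\end{proof}

\begin{theorem}\label{thm:rayless}
Let $\B$ be a basis in which $N_n(\Phi)$ is rayless. Then there is a finite $D\supseteq\Phi$ such that $\B$ and $\B|_D$ are $n$-bisimilar modulo $\Phi$. If no path in $N_n(\Phi)$ has more than $\ell$ vertices, then $|D|$ can be bounded by a computable function of $n$, $|\Phi|$ and $\ell$. Both statements also hold for $N^-_n(\Phi)$ and backward bisimilarity.
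\end{theorem}

\begin{proof}
Let $N$ be the vicinity in question and take $D_0$ from Lemma~\ref{lem:prune}. If $N=B$, put $D=D_0$. Otherwise pick $z\in B\setminus N$ and put $D=D_0\cup\{z\}$.

\paragraph{The relations.}
Let $qZ_iq'$ hold if $|q|,|q'|\le n-i$ and there is an isomorphism $f:q|_N\to q'|_N$ such that Duplicator wins $i$ further rounds on $N$ and $D_0$ from the position $f\cup\mathrm{id}_\Phi$. These relations are nested, and $Z_n$ relates the empty states.

\paragraph{The components.}
If $|q|\le n$, every path in $q$ has fewer than $n$ edges. Hence $C(q,\Phi)=C(q|_N,\Phi)$, and likewise for $C^-$ in the backward case. The same holds for $q'$, so $f$ restricts to the isomorphism required by condition~2.

\paragraph{The steps.}
Let $f$ witness $qZ_{i+1}q'$, and let $q\to_xu$. If $x\in N$, let $x'$ be Duplicator's reply and put $g=f\cup\{(x,x')\}$. Then $x'=x$ if $x\in\Phi$. If $x\notin N$, put $x'=z$ and $g=f$. Define
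\[ S_{u'}=S_{q'}\cup\{x'\},\qquad E_{u'}=E_{q'}\cup g(E_u\cap N^2)\cup(I\cap S_{u'}^2). \]
As $g$ preserves $U$, this is a state, and $q'\to_{x'}u'$. Inside $N$, the first term of the union is contained in the second because $E_q\subseteq E_u$. So is the third, because $g^{-1}$ preserves $I$. Thus $g$ is an isomorphism from $u|_N$ to $u'|_N$, and $uZ_iu'$. Condition~4 is proved in the same way, with $z$ answered by $z$. \qed
\end{proof}

\begin{proposition}\label{prop:inv}
Bases that are $n$-bisimilar modulo $\Phi$ satisfy the same $\Lddl$-formulas over $\Phi$ of depth at most $n$. If $\sem$ is directional, backward bisimilarity suffices.
\end{proposition}

\begin{proof}
As in \cite[Proposition 2]{PD}, induction on formulas shows that $Z_i$-related states agree up to depth $i$. Lemma~\ref{lem:comp} handles $\cdia\alpha$, and conditions 3 and 4 handle the modalities. \qed
\end{proof}

When the vicinity is finite, we may take $D_0=N$ and identity maps, which recovers the finite representation of \cite{PD}. The size bound adds something even then. In a forest, a path meets a ball of radius $n$ in at most $2n+1$ vertices. So if the conflict graph is a forest, $|D|$ is bounded in terms of $n$ and $|\Phi|$ alone, whatever the branching.

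We now show that the condition on the conflict graph cannot be weakened.

\begin{theorem}\label{thm:exact}
Suppose $|\Ag|\ge2$. For a graph $G$ on a subset of $\Pi$, the following are equivalent.
\begin{enumerate}
\item Every ball of $G$ is rayless.
\item For all $\Phi$ and $n$, every basis with conflict graph $G$ is $n$-bisimilar modulo $\Phi$ to one of its finite restrictions.
\end{enumerate}
\end{theorem}

\begin{proof}
A ray in $N_n(\Phi)$ lies in one component of $G$, and hence in one ball, as $\Phi$ is finite. So 1 implies 2 by Theorem~\ref{thm:rayless}.

Conversely, let the ball of radius $r$ around $p$ contain a ray $v_0v_1\dots$, which we may take to avoid $p$. All agents hold the attacks $(v_i,v_{i+1})$ and both orientations of every edge of $G$ not on the ray. Exactly one agent also holds the self-attacks $(v_i,v_i)$. Suppose this basis $\B$ is $(2r+1)$-bisimilar modulo $\{p\}$ to a finite restriction $\B|_D$. Call $i$ \emph{visible} if $D$ contains a path of length at most $r$ from $p$ to $v_i$.

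In $\B$, at most $r+1$ steps produce a shortest path from $p$ to $v_0$ with a self-attack at $v_0$. The matching state shows that some index is visible. Let $i$ be the largest one. Let $q'$ be the state on a shortest path in $D$ from $p$ to $v_i$ whose only self-attack is at $v_i$. It is reached in $|q'|\le r+1$ steps. The matching state $q$ of $\B$ has at most $|q'|$ arguments and a component isomorphic to $q'$. So $q$ is connected and has exactly one self-attack, say at $v_j$.

In at most $r$ further steps, add to $q$ a shortest path from $p$ to $v_{j+1}$, with no new self-attacks. The component of $p$ now has exactly one self-attacking argument. This argument attacks, without being attacked back, an argument within distance $r$ of $p$. The same must be true in the matching extension of $q'$. There the self-attacking argument is $v_i$, so the attacked one is $v_{i+1}$. Hence $i+1$ is visible, a contradiction. \qed
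\end{proof}

\section{Model checking with iterated modalities}\label{sec:iter}

An iterated modality reaches arguments at any distance from $\Phi$, so no radius can be read off the formula. We will see that suitable radii nevertheless exist. We prove this for bases that are locally finite up to symmetry, since that is the generality needed for the fan-free case.

\begin{definition}\label{def:layer}
A \emph{layering} of $\B$ over $\Phi$ consists of sets $\Phi\subseteq L_0\subseteq L_1\subseteq\cdots$ with union $B$, and a group $\Gamma$ of automorphisms of $\B$ fixing $\Phi$ pointwise and each $L_r$ setwise, such that
\begin{description}
\item[(L1)] for each argument, some $L_r$ contains all its neighbours; if $\sem$ is directional, it is enough that some $L_r$ contains all its attackers;
\item[(L2)] for all $r$ and $m$, the group $\Gamma$ has finitely many orbits on $L_r^m$.
\end{description}
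For states $q,q'$ we write $q\sqsubseteq_rq'$ if $q=q'|_{S_q}$ and $S_{q'}\setminus S_q$ is disjoint from $L_r$. We let $Q(m,r)$ be the set of states with at most $m$ arguments, all in $L_r$.
\end{definition}

Two observations will be used repeatedly. First, $\Gamma$ preserves the truth of formulas over $\Phi$, and it has finitely many orbits on $Q(m,r)$. Hence every $\Gamma$-invariant function from states to $\mathbb N$ is bounded on $Q(m,r)$.

Second, steps inside $L_r$ can be \emph{lifted}: if $q\sqsubseteq_rq'$ and $q\to_xu$ with $x\in L_r$, then $q'\to_xu'$ for some $u'$ with $u\sqsubseteq_ru'$. Indeed, take
\[ S_{u'}=S_{q'}\cup\{x\},\qquad E_{u'}=E_{q'}\cup E_u\cup(I\cap S_{u'}^2). \]
This state restricts to $u$ because $S_{q'}\cap S_u=S_q$.

\begin{lemma}\label{lem:remote}
Let $\B$ be layered over $\Phi$, let $\phi\in\Lctl$ be over $\Phi$, and let $q$ be a state. There is an $r$ such that every $q'$ with $q\sqsubseteq_rq'$ agrees with $q$ on $\phi$. If $\phi$ is an until formula true at $q$, we may also require that each such $q'$ has a witness no longer than the shortest witness at $q$.
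\end{lemma}

\begin{proof}
We use induction on $\phi$, for all states at once. Write $r(q,\phi)$ for the least $r$ with the stated properties. Every larger number has them too, and $r(\cdot,\phi)$ is $\Gamma$-invariant. The Boolean cases are immediate.

\paragraph{The case $\cdia\alpha$.}
By (L1), choose $r$ so that $L_r$ contains all neighbours of the arguments in $q$. If $q\sqsubseteq_rq'$, then $C(q',\Phi)=C(q,\Phi)$, and Lemma~\ref{lem:comp} applies. In the directional case, use attackers and $C^-$.

\paragraph{The cases $\dia\psi$ and $\langle p\rangle\psi$.}
We treat $\dia\psi$; the other case is the same with $x=p$. If $q\to_xu$ and $u\models\psi$, choose $r\ge r(u,\psi)$ with $x\in L_r$, and lift the step.

Suppose instead that $q\not\models\dia\psi$. Choose $s$ such that $S_q\subseteq L_s$ and $s\ge r(v,\psi)$ for each of the finitely many states $v$ with $S_v=S_q$. Then choose $r\ge s$ such that $r\ge r(u,\psi)$ for all $u\in Q(|q|+1,s)$. Let $q\sqsubseteq_rq'$ and $q'\to_xu'$. The state $u=u'|_{S_q\cup\{x\}}$ is a successor of $q$, so $u\not\models\psi$. If $x\in L_s$, then $u\in Q(|q|+1,s)$ and $u\sqsubseteq_ru'$, so $u'\not\models\psi$. If $x\notin L_s$, then $v=u'|_{S_q}$ satisfies both $v\sqsubseteq_su$ and $v\sqsubseteq_su'$. These three states therefore agree on $\psi$, and again $u'\not\models\psi$.

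\paragraph{The case $\EU\chi\psi$.}
If the formula holds at $q$, take a shortest witness $u_0\to\dots\to u_k$. Choose $r$ with $S_{u_k}\subseteq L_r$ and $r\ge r(u_j,\chi),r(u_j,\psi)$ for all $j$. Lifting the steps in turn gives a witness of length $k$ at any $q'$ with $q\sqsubseteq_rq'$.

If the formula fails at $q$, take $r=\max\{r(q,\chi),r(q,\psi)\}$ and let $q\sqsubseteq_rq'$. Then $\psi$ fails at $q$ and at $q'$. If $\chi$ fails at $q$, it also fails at $q'$, and we are done. Otherwise, go from $q$ to $q'$ through restrictions of $q'$, adding the missing arguments one at a time. Every state $v$ on this path has $q\sqsubseteq_rv$, so it satisfies $\chi$. A witness at $q'$ would thus give one at $q$, and there is none. \qed
\end{proof}

The radius in this lemma depends on the state. A pigeonhole argument now gives horizons that depend only on the number of its arguments.

\begin{lemma}\label{lem:horizon}
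Let $\B$ be layered over $\Phi$ and let $n\in\mathbb N$. There is a horizon $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, all $\phi\in\Lctl$ over $\Phi$ of depth at most $n$, all $m$, and all states $q$ with $|q|\le m$,
\[ q\models\phi\iff q\models\phi^{\kappa,m}. \]
\end{lemma}

\begin{proof}
Fix $m$ and an until formula $\theta$ over $\Phi$. Put $r_0=0$, and choose $r_{j+1}>r_j$ with $r_{j+1}\ge r(q,\theta)$ for all $q\in Q(m,r_j)$. The length of a shortest witness is $\Gamma$-invariant. So it has a bound $k$ on the states of $Q(m,r_m)$ that satisfy $\theta$.

Let $q'$ be any state with $|q'|\le m$ and $q'\models\theta$. One of the $m+1$ disjoint sets $L_{r_{j+1}}\setminus L_{r_j}$, $0\le j\le m$, contains no argument of $q'$. For this $j$, the restriction $q$ of $q'$ to $L_{r_j}$ lies in $Q(m,r_j)$ and satisfies $q\sqsubseteq_{r_{j+1}}q'$. By Lemma~\ref{lem:remote}, $q\models\theta$ and $q'$ has a witness of length at most $k$.

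Witnesses for $\EU\chi\psi$ depend only on the equivalence classes of $\chi$ and $\psi$, and there are finitely many classes of depth below $n$. So one bound $\kappa_0(m)$ serves all until formulas over $\Phi$ of depth at most $n$. The lemma follows by induction on $\phi$, for all $m$ at once. In the until case, every state within $\kappa(m)$ steps of $q$ has at most $m+\kappa(m)$ arguments. By the induction hypothesis, $\phi^{\kappa,m}$ therefore says exactly that there is a witness of length at most $\kappa(m)$. \qed
\end{proof}

\begin{theorem}\label{thm:ctl}
Let $\sem$ be regular. Suppose that $\B$ is locally finite, or that $\B$ is finitary and $\sem$ is directional. For all $\Phi$ and $n$ there is a horizon $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there is a finite $D\supseteq\Phi$ such that
\[ \B\models\phi\iff\B|_D\models\phi^\kappa \]
for all $\phi\in\Lctl$ over $\Phi$ of depth at most $n$.
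\end{theorem}

\begin{proof}
Any increasing sequence of finite supersets of $\Phi$ with union $B$ is a layering, with the trivial group. Lemma~\ref{lem:horizon} gives $\kappa_0$, and for $\kappa\ge\kappa_0$ we have $\B\models\phi$ exactly when $\B\models\phi^\kappa$. The depths of the formulas $\phi^\kappa$ have a common bound $d$. Under the first hypothesis $N_d(\Phi)$ is finite, and under the second $N_d^-(\Phi)$ is. Apply Theorem~\ref{thm:rayless} and Proposition~\ref{prop:inv} at depth $d$. \qed
\end{proof}

Next we combine iteration with infinite branching. The finite basis may now contain several copies of one argument.

\begin{definition}
A basis $\B'$ containing $\Phi$ is \emph{drawn from $\B$ over $\Phi$} if there is a map $h:B'\to B$ such that $h^{-1}(p)=\{p\}$ for all $p\in\Phi$, and $(x,y)\in V'_a$ implies $(h(x),h(y))\in V_a$ for every agent $a$.
\end{definition}

\begin{theorem}\label{thm:fan}
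Let $\sem$ be regular and definable, and let $\B$ be fan-free. For all $\Phi$ and $n$ there is a horizon $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there is a finite basis $\B'$, drawn from $\B$ over $\Phi$, such that
\[ \B\models\phi\iff\B'\models\phi^\kappa \]
for all $\phi\in\Lstar$ over $\Phi$ of depth at most $n$.
\end{theorem}

\begin{proof}
We construct a layered basis $\B^\infty$, with rayless vicinities, that agrees with $\B$ on these formulas.

\paragraph{Translation.}
We use the following form of weak monadic second-order logic. The \emph{elements} of a basis are its arguments and its attacks, and variables range over finite sets of elements. Atomic formulas say
\begin{itemize}
\item that $X\subseteq Y$;
\item that $X$ contains an argument, an attack, a unanimous attack, or a given $p\in\Phi$ (one formula for each);
\item that some attack in $X$ starts at an argument in $Y$, and likewise for ends.
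\end{itemize}
Singletons are definable, so individual variables can be simulated. A state is a pair of finite sets. Being a state and taking a step are definable, and reachability is inclusion. Each $\cdia\alpha$ is definable because $\sem$ is and states are finite. Hence there is a $k$ such that every $\Lstar$-formula over $\Phi$ of depth at most $n$ is expressed, uniformly in all bases, by a sentence of quantifier rank at most $k$.

For a structure $M$ and a tuple $\bar X$ of finite sets, let $\tp_0(M,\bar X)$ be the set of atomic formulas true of $\bar X$, and put
\[ \tp_{j+1}(M,\bar X)=\{\tp_j(M,\bar X,X)\mid X\text{ finite}\}. \]
The following standard facts are immediate by induction on $j$. For a fixed finite vocabulary and tuple length there are finitely many $j$-types. The $j$-type determines the lower types and the truth of formulas of rank at most $j$; in particular, it determines which entries are empty. Equality of $j$-types is preserved when empty entries are inserted or deleted at the same positions in both tuples.

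\paragraph{Regions.}
Fix an enumeration of $\Pi$. The \emph{regions of level $1$} are the components of the conflict graph on $B\setminus\Phi$. The \emph{pivot} of a region is its first argument in the enumeration. Deleting the pivot splits the region into components, its \emph{children}, which are regions of the next level. Regions are \emph{siblings} if they have the same parent or are both of level $1$. The \emph{boundary} $\partial C$ consists of the arguments outside $C$ with a neighbour in $C$. A \emph{chain} is an infinite sequence of regions, each a child of the one before. We need three facts.
\begin{description}
\item[(F1)] Every chain has empty intersection. Consequently, each argument outside $\Phi$ is the pivot of exactly one region.
\item[(F2)] Each member of $\partial C$ belongs to $\Phi$ or is the pivot of a proper ancestor of $C$.
\item[(F3)] No argument lies in the boundary of every region of a chain.
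\end{description}
Fact (F1) holds because the pivots along a chain increase in the enumeration, and (F2) follows by induction on the level.

For (F3), let $C_1\supset C_2\supset\cdots$ be a chain, and join the pivots of $C_j$ and $C_{j+1}$ by a path in $C_j$. The union of these paths is infinite and connected, and it is locally finite by (F1). By K\"onig's lemma it contains a ray $R$. Only finitely many vertices of the union lie outside $C_j$, so $R$ meets every $C_j$. Suppose $x\in\partial C_j$ for all $j$. Given finitely many paths from $x$ to $R$, some $C_j$ avoids them all, and we find another path from $x$ to $R$ through $C_j$. This yields a subdivided fan, a contradiction.

Give level $0$ to the members of $\Phi$, and give each pivot the level of its region. The level of an attack is the larger level of its ends. The level of a finite set is the largest level of its elements, or $0$ if it is empty. The \emph{piece} $P_C$ is the structure whose elements are the arguments in $C$ and the attacks with an end in $C$. For each $b\in\partial C$ it has two extra atomic formulas, saying that $X$ contains an attack starting at $b$, respectively ending at $b$.

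\paragraph{Representatives.}
For siblings $C'$ and $C$, write $C'\preceq C$ if $\partial C'=\partial C$ and for every finite $X$ in $P_C$ there is a finite $X'$ in $P_{C'}$, of no greater level, with
\[ \tp_k(P_{C'},X')=\tp_k(P_C,X). \]
The condition on levels will prevent repeated replacements from pushing a finite witness away to infinity.

By (F2), a family of siblings has finitely many boundaries. Fix one, and let $T$ be the finite set of possible $k$-types of one set in a piece with this boundary. Assign to $C$ the vector in $(\mathbb N\cup\{\infty\})^T$ that lists, for each type, the least level of a set of that type in $P_C$, with $\infty$ if there is none. Then $\preceq$ is the coordinatewise order. By Dickson's lemma \cite{Dic}, applied separately to each pattern of infinite coordinates, any set of such vectors has a finite subset with a member below each of its vectors. So we can choose for every region $C$ a sibling $\rho(C)\preceq C$, in such a way that $\rho$ takes finitely many values on each family of siblings.

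\paragraph{Replacement.}
For $i\in\mathbb N\cup\{\infty\}$, let $\rho_i(C)=\rho(C)$ if $C$ has level at most $i$, and $\rho_i(C)=C$ otherwise. The arguments of $\B^i$ are the members of $\Phi$ and the sequences $(C_1,\dots,C_d)$, $d\ge1$, in which $C_1$ has level $1$ and each $C_{j+1}$ is a child of $\rho_i(C_j)$. There are countably many, so we may regard the sequences as members of $\Pi\setminus\Phi$. Such a sequence has level $d$, and $h_i$ maps it to the pivot of $\rho_i(C_d)$. On $\Phi$, the map $h_i$ is the identity. Two arguments are \emph{comparable} if one is in $\Phi$ or is a prefix of the other. Put
\[ (s,t)\in V_a^i\iff s,t\text{ are comparable and }(h_i(s),h_i(t))\in V_a . \]

By (F1) and (F2), $h_0$ is an isomorphism from $\B^0$ to $\B$. For $i\le i'\le\infty$, the bases $\B^i$ and $\B^{i'}$ coincide on the elements of level at most $i$. For finite $i$, the other elements of $\B^i$ are partitioned into pieces, one for each sequence $s=(C_1,\dots,C_{i+1})$. This piece is a copy of $P_{C_{i+1}}$, attached to the copies of its boundary among $\Phi$ and the proper prefixes of $s$. In $\B^{i+1}$ it is replaced by a copy of $P_{\rho(C_{i+1})}$, attached to the same arguments.

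Suppose that tuples in $\B^i$ and $\B^{i+1}$ agree up to level $i$, and that their traces on corresponding pieces have equal $j$-types. Then the tuples have equal $j$-types. For $j=0$ this holds because the extra atomic formulas record all incidences between a piece and the rest. For the induction step, answer a further finite set by copying it up to level $i$ and matching its trace in each piece. An empty trace is matched by an empty trace, so the answer is finite.

With the definition of $\preceq$, this gives the following.
\begin{description}
\item[$(\ast)$] If $\bar X$ has level at most $i$, and $X$ is a finite set in $\B^i$ of level at most $d$, then there is a finite $X'$ in $\B^{i+1}$ of level at most $d$ such that
\[ \tp_k(\B^{i+1},\bar X,X')=\tp_k(\B^i,\bar X,X). \]
\end{description}
Taking $X$ empty shows that $\tp_k(\B^d,\bar X)$ is the same for all finite $d\ge i$.

\paragraph{The limit.}
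We show by induction on $j\le k$ that
\[ \tp_j(\B^\infty,\bar X)=\tp_j(\B^i,\bar X) \]
for all finite $i$ and all $\bar X$ of level at most $i$. For $j=0$ this holds because the two bases coincide up to level $i$. Assume it for some $j<k$.

A finite set $X$ in $\B^\infty$ has level at most $d$ for some finite $d\ge i$. Then
\[ \tp_j(\B^\infty,\bar X,X)=\tp_j(\B^d,\bar X,X)\in\tp_{j+1}(\B^d,\bar X)=\tp_{j+1}(\B^i,\bar X). \]
Conversely, let $X$ be a finite set in $\B^i$, of level at most $d$ with $d\ge i$. Applying $(\ast)$ a total of $d-i$ times gives a set $X'$ in $\B^d$ that is still of level at most $d$. So the induction hypothesis applies to it, and
\[ \tp_j(\B^i,\bar X,X)=\tp_j(\B^d,\bar X,X')=\tp_j(\B^\infty,\bar X,X'). \]
This completes the induction. For the empty tuple and $i=0$ we get $\tp_k(\B^\infty)=\tp_k(\B)$. Hence $\B$ and $\B^\infty$ agree on all $\Lstar$-formulas over $\Phi$ of depth at most $n$.

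\paragraph{The layering.}
Write $h=h_\infty$. Let $L_r$ consist of the arguments of $\B^\infty$ of level at most $r$. Let $\Gamma$ consist of the permutations that fix $\Phi$, preserve $h$, and are automorphisms of the prefix order. They are automorphisms of $\B^\infty$ and preserve levels. Call a region \emph{used} if its pivot is in the image of $h$. Ancestors of used regions are used, and by the choice of $\rho$ there are finitely many used regions of each level. So $h(L_r)$ is finite.

The value $h(s)$ determines the values of $h$ on the prefixes of $s$, as well as the possible continuations of $s$. Thus two sequences that differ only in their last entry and have the same $h$-value can be exchanged, together with their extensions, by a member of $\Gamma$. Performing such exchanges level by level, we see that the orbit of a tuple is determined by the $h$-values of its entries and the lengths of their pairwise common prefixes. This proves (L2).

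Each $x\in B$ lies in the boundary of only finitely many used regions. Otherwise, K\"onig's lemma gives a chain of used regions, each of which has a descendant with $x$ in its boundary. By (F1), the regions of some tail of this chain do not contain $x$. They all contain a neighbour of $x$, which contradicts (F3).

Now let $s\in L_r$ have a neighbour $t\notin L_r$. Then $s$ is in $\Phi$ or is a proper prefix of $t$, so $h(s)$ lies in the boundary of the used region with pivot $h(t)$. As $h(L_r)$ is finite, the level of $t$ is bounded in terms of $r$. This proves (L1), and it shows that each vicinity of $\Phi$ in $\B^\infty$ lies in some $L_r$.

Finally, $L_r$ is rayless. A ray has a tail that avoids $\Phi$. Adjacent sequences are comparable, so all sequences on this tail have the same first entry. A further tail avoids the sequence consisting of that entry alone, so its sequences have the same first two entries. Continuing in this way, the ray leaves $L_r$.

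\paragraph{Conclusion.}
Take $\kappa_0$ from Lemma~\ref{lem:horizon} for $\B^\infty$. Given $\kappa\ge\kappa_0$, apply Theorem~\ref{thm:rayless} and Proposition~\ref{prop:inv} to $\B^\infty$, at a depth bounding those of all the relevant formulas $\phi^\kappa$. We obtain a finite restriction $\B'$ of $\B^\infty$ with
\[ \B\models\phi\iff\B^\infty\models\phi\iff\B^\infty\models\phi^\kappa\iff\B'\models\phi^\kappa . \]
The map $h$ shows that $\B'$ is drawn from $\B$ over $\Phi$. \qed
\end{proof}

The fan is a real obstruction, already for one formula of $\Lddl$. The assumptions on $\sem$ in the next result hold for the complete, grounded, preferred, ideal, semi-stable and stage semantics. Recall that $H$ is a topological minor of $G$ if $G$ contains a subdivision of $H$.

\begin{proposition}\label{prop:dich}
Suppose $|\Ag|\ge2$. Let $\sem$ be regular and definable, and let it return only the grounded extension on finite acyclic AFs. For a class $\mathcal C$ of countable graphs closed under isomorphism and topological minors, the following are equivalent.
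\begin{enumerate}
\item The infinite fan is not in $\mathcal C$.
\item For all $\Phi$ and $n$, every basis with conflict graph in $\mathcal C$ agrees with one of its finite restrictions on all $\Lddl$-formulas over $\Phi$ of depth at most $n$.
\item The conclusion of Theorem~\ref{thm:fan} holds for every basis with conflict graph in $\mathcal C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Under 1, all graphs in $\mathcal C$ are fan-free. Then 2 follows from Lemma~\ref{lem:balls}, Theorem~\ref{thm:exact} and Proposition~\ref{prop:inv}, and 3 from Theorem~\ref{thm:fan}.

If 1 fails, let one agent hold the attacks $(v_i,p)$ and $(v_{i+1},v_i)$ for $i\in\mathbb N$, and let the other views be empty. The conflict graph of this basis $\mathcal F$ is the infinite fan. Put $\mathsf{in}=\cdia p$, $\mathsf{out}=\cdia\neg p$ and
\[ \sigma=[p]\Big(\dia\mathsf{out}\wedge\square\big(\mathsf{out}\to\dia(\mathsf{in}\wedge\langle p\rangle\mathsf{out})\big)\Big). \]
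Then $\mathcal F\models\sigma$: once $v_i$ has defeated $p$, add $v_{i+1}$ with its attack on $v_i$, and then add its attack on $p$.

Every basis drawn from $\mathcal F$, and in particular every restriction, has an acyclic attack relation. As $\sigma^\kappa=\sigma$, it suffices to show that an acyclic basis satisfying $\sigma$ is infinite. In such a basis $p$ has an attacker, by $\dia\mathsf{out}$. For any attacker $x$, the state $(\{p,x\},\{(x,p)\})$ satisfies $\mathsf{out}$, so it has a successor satisfying $\mathsf{in}\wedge\langle p\rangle\mathsf{out}$. By acyclicity, this successor contains a third argument $y$ attacking $x$. After a further $p$-step, $y$ is still unattacked and $x$ is still defeated. So $\mathsf{out}$ requires that $y$ attacks $p$. Thus every attacker of $p$ is attacked by another attacker of $p$, which is impossible in a finite acyclic basis. \qed
\end{proof}

\begin{remark}
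The horizons and finite bases in Theorems~\ref{thm:ctl} and~\ref{thm:fan} cannot in general be computed. Let all agents hold, for each Turing machine $e$, a chain $p_e=a_{e,0}\leftarrow a_{e,1}\leftarrow\cdots$, with a self-attack at $a_{e,t}$ exactly when $e$ halts at step $t$. This basis is computable and its conflict graph has maximum degree $2$. Under the grounded semantics it satisfies
\[ \langle p_e\rangle\dia^*(\neg\cdia p_e\wedge\neg\cdia\neg p_e) \]
exactly when $e$ halts. A procedure producing the finite representations would therefore decide the halting problem.
\end{remark}

\section{Conclusion and future work}\label{sec:conc}

We have replaced the finite vicinities of \cite{PD} by rayless ones, and shown that for two or more agents this is the exact condition on conflict graphs for bisimilar finite restrictions. For regular semantics, we have also given finite representations with horizons for the temporal extensions of the logic. They cover \textsc{ctl} on locally finite bases, \textsc{ctl} on finitary bases under directional semantics, and the iterated diamond on fan-free bases under definable semantics.

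Two questions about the scope of these results remain. Theorem~\ref{thm:exact} concerns bisimilarity, and for logical equivalence under a fixed semantics our converse applies to classes of graphs. We do not know whether it holds for each graph separately. Nor do we settle whether Theorem~\ref{thm:fan} extends to until, since its proof uses the fact that reachability is inclusion.

The $\mu$-calculus, also proposed in \cite{PD}, will need a different method. It can say that some sequence of steps, each changing the status of $p$, leads to a state from which no step changes that status. In Example~\ref{ex:chain}, this is false at the state on $\{a_0\}$ and true at the state on $\{a_0,a_j\}$ for every $j\ge2$. So Lemma~\ref{lem:remote} fails for that language, and we leave its finite representation open.

\end{document}
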